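\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\title{Sharp regularity of the stress for the implicit sweeping process of quasistatic Tresca friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the implicit sweeping process that describes a two-dimensional elastic or Kelvin--Voigt body in quasistatic contact with Tresca friction, in antiplane shear or in plane strain. The loads are regular in space and absolutely continuous in time, with no monotonicity assumption. We prove that the stress is H\"older continuous up to the friction surface with every exponent below $1/2$, uniformly in the viscosity. We also find the exact modulus of continuity. Near a point where the traction has passed $m$ times from one friction bound to the other, it is $r^{1/2}|\log r|^m$. For an elastic body, every $m$ is attained with $C^\infty$ data. The $C^{1,1/2}$ regularity of the static problem fails for the evolution, whatever the viscosity. The proof rests on two estimates for the catching-up algorithm that do not depend on the number of steps.
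\end{abstract}

\noindent{\bf Keywords} Sweeping process, catching-up algorithm, quasistatic frictional contact, Tresca friction, optimal regularity, half-Laplacian.\\
\noindent{\bf AMS subject classifications} 49J40, 35B65, 35R35, 34G25, 74M10, 74M15, 74G40.
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Moreau's sweeping process $-\dot u(t)\in {\rm N}_{C(t)}(u(t))$ describes a point of a Hilbert space dragged by a moving convex set \cite{M}. Adly and Haddad \cite{AH} introduced the implicit variant
\[
-\dot u(t)\in {\rm N}_{C(t)}\big(A\dot u(t)+Bu(t)\big).
\]
They proved that it is well posed, and they identified it with the variational inequality of a viscoelastic body in quasistatic contact with Tresca friction. Like the classical theory of this problem \cite{CMS,DL,SM}, their theorem gives a solution of finite energy. The friction law, however, is a pointwise statement about the stress on the contact surface. One would like to know whether this stress is continuous, and how its regularity depends on the loading history. The history does matter: the explicit solutions of Mindlin and Deresiewicz \cite{MD} for spheres in contact show that each reversal of the load can leave a square-root cusp in the traction. The purpose of this paper is to answer both questions in two dimensions.

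Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. Up to a null set, its boundary is divided into three relatively open parts. The body is clamped on $\Gamma_1\ne\emptyset$, loaded on $\Gamma_2$, and in frictional contact on $\Gamma_3$. We write $\nu$ for the outer unit normal and $\tau$ for the unit tangent, and we treat two situations together.
\begin{itemize}
\item \emph{Antiplane shear.} Here $H=\{v\in H^1(\Omega): v=0 \text{ on }\Gamma_1\}$, $S(v)=\kappa\nabla v$, $v_\tau=v$ and $S_\tau(v)=\kappa\partial_\nu v$.
\item \emph{Plane strain with bilateral contact.} Here $H$ consists of the $v\in H^1(\Omega;\R^2)$ with $v=0$ on $\Gamma_1$ and $v\cdot\nu=0$ on $\Gamma_3$. We set $S(v)=\mathbb E\,\varepsilon(v)$, where $\varepsilon(v)$ is the symmetric gradient, $v_\tau=v\cdot\tau$ and $S_\tau(v)=S(v)\nu\cdot\tau$.
\end{itemize}
We give $H$ the inner product $\langle u,v\rangle=\int_\Omega S(u)\cdot\nabla v$, with norm $\|\cdot\|$, and we put
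\[
J(v)=\int_{\Gamma_3}g|v_\tau|,\qquad
\langle f(t),v\rangle=\int_\Omega f_0(t)\cdot v+\int_{\Gamma_2}f_2(t)\cdot v,\qquad
C(t)=f(t)-\partial J(0).
\]
For a relaxation time $\eta\ge0$, the problem is to find $u\in W^{1,1}(0,T;H)$ such that
\begin{equation}\label{SP}
-\dot u(t)\in{\rm N}_{C(t)}\big(\eta\dot u(t)+u(t)\big)\quad\text{for a.e. }t\in[0,T],\qquad u(0)=u_0 .
\end{equation}
Set $U=u+\eta\dot u$, so that the stress is $S(U)$. By \cite[Proposition 4.2]{AH}, the inclusion \eqref{SP} says that $f-U\in\partial J(\dot u)$. In particular,
\begin{equation}\label{law}
-\dive S(U)=f_0\ \text{ in }\Omega,\qquad \sigma:=-S_\tau(U)/g\in\Sign(\dot u_\tau)\ \text{ on }\Gamma_3,
\end{equation}
where $\Sign$ is the subdifferential of the absolute value. We make the following assumptions.

\medskip\noindent$(\mathcal A_1)$ The part $\Gamma_3$ is of class $C^\infty$, and $g\in C^\infty(\Gamma_3)\cap L^2(\Gamma_3)$ is positive. The coefficient $\kappa$, or the symmetric elasticity tensor $\mathbb E$, is $C^\infty$ and positive definite on $\overline\Omega$.

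\smallskip\noindent$(\mathcal A_2)$ $f_0\in W^{1,1}(0,T;H^2(\Omega))$, $f_2\in W^{1,1}(0,T;L^2(\Gamma_2))$ and $u_0\in C(0)\cap H^4(\Omega)$.

\medskip
Theorem \ref{main} states that $\nabla U(t)$ has the modulus of continuity $r^{1/2}|\log r|^m$ near any point $x\in\Gamma_3$, where $m$ is the number of passages of $\sigma(\cdot,x)$ between $+1$ and $-1$ up to time $t$. It also gives a bound of this form that is uniform in $\eta\geq0$. Theorem \ref{sharp} shows that the exponent $m$ cannot be lowered. It shows as well that no modulus of continuity is controlled by the amplitude of the loads alone.

For the static scalar problem, $H^2$ regularity goes back to Brezis \cite{Br}. For the Laplacian and a flat boundary, Allen, Lindgren and Petrosyan \cite{ALP} proved that the zones of positive and negative slip are separated. The static problem is then locally a Signorini problem, whose optimal regularity is $C^{1,1/2}$ \cite{AC}. These results cannot simply be iterated in time. Each step has the previous displacement as its obstacle, this obstacle is at best of the critical class $C^{1,1/2}$, and the number of steps tends to infinity.

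Among evolution problems, rate-independent systems with dissipation in the bulk are treated in \cite{RSS}. The closest work is that of Feldman, Kim and Po\v z\'ar \cite{FKP} on a rate-independent droplet model; see also \cite{CF}. They assume that the forcing is piecewise monotone, which reduces the evolution to finitely many obstacle problems, and they obtain $C^{1,\alpha}$ regularity for $\alpha<1/2$. They leave the endpoint aside, and they point out in \cite[Remark 3.7]{FKP} that logarithmic losses can occur at this scaling, as R\"uland and Shi \cite{RS} found for the thin obstacle problem with H\"older coefficients. When $\eta=0$, the time derivative of our boundary equation is also a two-phase fractional Stefan problem without specific heat, in which $\sigma$ plays the role of the enthalpy. For the fractional Stefan problem, continuity of the temperature is proved in \cite{ACM}, and the enthalpy of a self-similar solution is studied in \cite{LV}. To our knowledge, even the continuity of the stress in the elastic problem \eqref{SP} under general loads had not been established.

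Our loads may produce slip in both directions at the same time, and they may change direction infinitely often. The first task is therefore to show that, locally, the direction of slip changes only a bounded number of times. We do this by bounding the variation of $\sigma$ against a logarithmic weight. The argument is a weighted, local form of the $L^1$ contraction method of Brezis and Strauss \cite{BS}. The second task is to show that any number of steps in one direction costs only one logarithm in total. For this we use a two-point maximum principle in the spirit of Kiselev, Nazarov and Volberg \cite{KNV}, with different moduli for increase and decrease, localized by a cross-ratio.

Section 2 contains the notation and four lemmas. Section 3 proves the regularity theorem. Section 4 constructs loading histories that attain its bounds.

\section{Notation and preliminaries}

We write ${\rm P}_D$ for the projection onto a closed convex set $D\subset H$, and $I_r=(-r,r)$. For an integer $i\ge1$, we fix $\zeta_i\in C_c^\infty(I_{i+1})$ with $0\le\zeta_i\le1$ and $\zeta_i=1$ on $I_i$. Difference quotients are denoted by $D_h\phi=(\phi(\cdot+h)-\phi)/h$. For $0<r\le1$, let
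\[
\omega_{-1}(r)=r,\qquad \omega_j(r)=r^{1/2}\big(2j+1+\log(1/r)\big)^j\quad(j=0,1,2,\dots).
\]
We set $\omega_j(0)=0$, and $\omega_j(r)=\omega_j(1)$ for $r>1$. Each $\omega_j$ is nondecreasing, $\omega_j(r)/r$ is nonincreasing, and $\omega_j\le\omega_{j+1}$. The norm of $C^{\omega}$ is $\sup|\phi|+\sup_{x\ne x'}|\phi(x)-\phi(x')|/\omega(|x-x'|)$.

The Hilbert transform and the half-Laplacian on $\R$ are
\[
\Hi\phi(x)=\frac1\pi\,{\rm p.v.}\!\int\frac{\phi(y)}{x-y}\,dy,\qquad
\Lambda\phi(x)=\frac1\pi\,{\rm p.v.}\!\int\frac{\phi(x)-\phi(y)}{(x-y)^2}\,dy .
\]
Thus $\Lambda=\Hi\partial_x$ and $\Hi\Lambda=-\partial_x$. We use the following standard facts.
\begin{itemize}
\item If $\phi\in L^2(\R)$ is of class $H^s$ on an open interval, then $\Hi\phi$ is of class $H^s_{\rm loc}$ there, with the corresponding estimate.
\item If $b\in C_c^\infty(\R)$, the commutator $[\Lambda,b]$ is bounded on $H^1(\R)$.
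\item If $\phi$ is bounded on $\R$ and $C^{1,1/2}$ near $x$, then $\Lambda\phi(x)$ is given by the integral above. It equals $-\partial_y$ of the Poisson extension of $\phi$, evaluated at $(x,0)$.
\end{itemize}
A real M\"obius map $\xi$ with $\xi'>0$ satisfies $\xi'(x)\xi'(y)(x-y)^2=(\xi(x)-\xi(y))^2$. Hence
\begin{equation}\label{mob}
\Lambda(\phi\circ\xi)=\xi'\cdot(\Lambda\phi)\circ\xi .
\end{equation}

Let $\phi\ge0$ be continuous and nondecreasing on $[0,\infty)$, with at most logarithmic growth. Define
\begin{equation}\label{Tdef}
\T\phi(r)=\frac1\pi\int_0^\infty\frac{\sqrt r\,\phi(t)}{\sqrt t\,(r+t)}\,dt=\int_\R\frac{\phi(re^s)}{2\pi\cosh(s/2)}\,ds\qquad(r>0).
\end{equation}
The map $z\mapsto\sqrt z$ shows that $\T\phi$ is the restriction to $(0,\infty)$ of the Poisson integral, in the slit plane $\mathbb C\setminus(-\infty,0]$, of the boundary values $\phi(|x|)$. Splitting the integral at $t=r$ gives $\T\phi\ge\phi/2$ and
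\begin{equation}\label{Test}
\frac{\sqrt r}{2\pi}\int_r^\infty\frac{\phi(t)}{t^{3/2}}\,dt\le\T\phi(r)\le\frac{\phi(r)}2+\frac{\sqrt r}{\pi}\int_r^\infty\frac{\phi(t)}{t^{3/2}}\,dt .
\end{equation}
In particular, $\T\omega_j$ is comparable to $\omega_{j+1}$. This operator produces the logarithms in both the upper and the lower bounds.

Given $\lambda\in(0,1]$ and a sequence $(\phi_k)_{0\le k\le n}$ in a vector space, we define its averages by
\[
\bar\phi_0=\phi_0,\qquad\bar\phi_k=(1-\lambda)\bar\phi_{k-1}+\lambda\phi_k .
\]

\begin{lemma}\label{aver}
Let $[\,\cdot\,]$ be a seminorm and let $a_1,\dots,a_n\ge0$.
\begin{enumerate}
\item[\rm(i)] If $a_k=[\phi_k-\bar\phi_{k-1}]$, then $\max_ka_k$ and $\lambda\sum_ka_k$ are at most $\sum_k[\phi_k-\phi_{k-1}]$.
\item[\rm(ii)] If $[\phi_k]\le[\bar\phi_{k-1}]+a_k$ for all $k\geq1$, then $\max_k[\phi_k]\le[\phi_0]+\max_ka_k+\lambda\sum_ka_k$.
\end{enumerate}
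\end{lemma}
\begin{proof}
In case (i), $a_k\le[\phi_k-\phi_{k-1}]+(1-\lambda)a_{k-1}$ with $a_0=0$. In case (ii), $[\bar\phi_k]\le[\bar\phi_{k-1}]+\lambda a_k$. Both claims follow by summation.
\end{proof}

The next lemma is a Kato inequality with a logarithmic weight. Its useful feature is that the error involves $w$ and not $D_hw$, although the weight has compact support. For $0\le\epsilon\le1$, put
\[
L_\epsilon(x)=\frac12\log\frac{x^2+1}{x^2+\epsilon^2}.
\]

\begin{lemma}\label{kato}
For every $B\ge0$ there is a constant $C$ with the following property. For $x_0\in I_4$ and $0<\epsilon<1$, there is $\chi\in C^2(\R)$, vanishing outside $I_8$, such that $\chi\geq0$, $\|\chi\|_{L^2}\le C$, $\chi\ge1+L_\epsilon(\cdot-x_0)$ on $I_5$, and
\begin{equation}\label{katoineq}
\int\chi\,s\,\Lambda D_hw\ \ge\ B\int\chi|D_hw|-C\|w\|_{L^1}.
\end{equation}
Here $h\ne0$ and $w\in H^1(\R)\cap L^1(\R)$ are arbitrary, and $s:I_8\to\{-1,1\}$ is any measurable function with $sD_hw=|D_hw|$ a.e. on $I_8$.
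\end{lemma}
\begin{proof}
The Poisson extension of $L_t$ is $\log|z+i|-\log|z+it|$. Thus $\Lambda L_t=\frac t{x^2+t^2}-\frac1{x^2+1}\geq-1$ for $t>0$. The function $Q=\int_\epsilon^1L_t\,dt$ therefore satisfies $0\le Q\le1$ and $\Lambda Q\ge L_\epsilon-1$. For $\psi=L_\epsilon+BQ$ we get $\Lambda\psi\ge B\psi-C$. Set
\[
\chi(x)=(64-x^2)_+^3+\zeta_5(x)\psi(x-x_0).
\]
The size conditions on $\chi$ are clear. Since $(1-\zeta_5)\psi(\cdot-x_0)$ is bounded in $C^2(\R)$ uniformly in $\epsilon$ and $x_0$,
\begin{equation}\label{chi1}
\Lambda\chi\ge B\chi-C\quad\text{on }\R .
\end{equation}

For $x\in I_8$ and $y\in\R$, let $d(x)=8-|x|$ and
\[
R(x,y)=\frac{\chi(x)}{\max\{|x-y|,\vartheta d(x)\}^2},\qquad 0<\vartheta\le\frac13 .
\]
We claim that, for $\vartheta$ small depending only on $B$,
\begin{equation}\label{chi2}
\pi\Lambda\chi(y)+\int_{I_8}R(x,y)\,dx\ge\pi B\chi(y)\quad\text{for all }y\in\R .
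\end{equation}
If $|y|\ge8$, then $|x-y|\ge d(x)$ and both sides vanish. Let $y\in I_8$ and $d=d(y)$. Integration over $|x-y|<\vartheta d$ gives
\[
\int_{|x-y|<d/2}R(x,y)\,dx\ge d^2/\vartheta .
\]
For $|y|\le7$, this and \eqref{chi1} prove the claim. Let $7<|y|<8$. If $|x-y|\ge d/2$, then $d(x)\le3|x-y|$, so $R(x,y)=\chi(x)/(x-y)^2$. If $|x-y|<d/2$, then $|\chi''(x)|\le Cd$. The left side of \eqref{chi2} is thus at least
\[
{\rm p.v.}\!\int_{|x-y|<d/2}\frac{\chi(y)-\chi(x)}{(x-y)^2}\,dx+\frac{d^2}\vartheta\ \ge\ \Big(\frac1\vartheta-C\Big)d^2 .
\]
Since $\chi(y)\le Cd^3$, the claim follows.

Put $z=D_hw$, and let $\Lambda_\delta$ be the integral defining $\Lambda$ restricted to $|x-y|>\delta$. For a.e. $x\in I_8$,
\[
s(x)\Lambda_\delta z(x)=\Lambda_\delta|z|(x)+\frac1\pi\int_{|x-y|>\delta}\frac{|z(y)|-s(x)z(y)}{(x-y)^2}\,dy .
\]
The last integrand is nonnegative. Multiply by $\chi(x)$, use $\chi(x)/(x-y)^2\ge R(x,y)$, and integrate. Since $\Lambda_\delta$ is symmetric and $\Lambda_\delta\phi\to\Lambda\phi$ in $L^2$ for $\phi\in H^1$, we obtain
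\[
\int\chi s\Lambda z\ge\int|z|\Lambda\chi+\frac1\pi\iint R(x,y)\big(|z(y)|-s(x)z(y)\big)\,dx\,dy .
\]
By \eqref{chi2}, the terms containing $|z|$ add up to at least $B\int\chi|z|$. In the remaining term we move the difference quotient onto $R(x,\cdot)$. The Lipschitz constant of this function is $2\chi(x)(\vartheta d(x))^{-3}$, whose integral over $I_8$ is bounded. This gives \eqref{katoineq}.
\end{proof}

The third lemma provides a convex set that is invariant under slip in one direction.

\begin{lemma}\label{inv}
Let $j\ge-1$ and $A,K>0$. There is a convex set $\mathcal K\subset C(\R)$ with the following properties.
\begin{enumerate}
\item[\rm(i)] If $q\in C(\R)$ and $|q(x)-q(x')|\le A\omega_j(|x-x'|)$ on $I_1$, then $q\in\mathcal K$.
\item[\rm(ii)] If $q\in\mathcal K$, then $|q(x)-q(x')|\le C_j(A+K)\omega_{j+1}(|x-x'|)$ on $I_{1/2}$.
\item[\rm(iii)] Let $q\in\mathcal K$, let $p\in C(\R)$ with $|p|\le K$, and let $O\subset I_1$ be open. Suppose that $p=q$ on $I_1\setminus O$, that $p\in C^{1,1/2}_{\rm loc}(O)$, and that $p'\ge-K$ and $|\Lambda p|\le K$ in $O$. Then $p\in\mathcal K$.
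\end{enumerate}
\end{lemma}
\begin{proof}
Write $\omega=\omega_j$, and define the bounded continuous function
\[
\Phi(r)=\omega(|r|)\quad(r\le0),\qquad\Phi(r)=\T\omega(r)+\frac{\sqrt r}{1+r}\quad(r>0).
\]
Its Poisson extension is the sum of ${\rm Re}\,(\sqrt z+i)^{-1}$ and of a function that is harmonic in the slit plane and even in $y$. Hence
\begin{equation}\label{Phi}
\Lambda\Phi(r)=(1+r)^{-2}\quad(r>0),\qquad\Phi(r)\ge\tfrac12\omega(|r|)\quad(r\in\R).
\end{equation}
For $x'\in I_1$ and $x\ne1$, let
\[
\xi(x',x)=\frac{2(x-x')}{(1-x)(1+x')}=\frac{(1+x)(1-x')}{(1-x)(1+x')}-1,
\]
and put $M=4A+9K$. For $x,x'\in I_1$ we have $|\xi(x',x)|\ge|x-x'|/2$. Therefore
\begin{equation}\label{dom}
M\Phi(\xi(x',x))\ge A\omega(|x-x'|)+K|x-x'|\quad\text{on }I_1\times I_1,\qquad M\Phi(r)\ge2K\quad\text{for }|r|\ge1 .
\end{equation}
Let $\mathcal K$ be the set of $q\in C(\R)$ such that
\begin{equation}\label{Kdef}
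-A\omega(x-x')-K(x-x')\le q(x)-q(x')\le M\Phi(\xi(x',x))\quad\text{for }-1<x'<x<1 .
\end{equation}
Property (i) follows from \eqref{dom}. Property (ii) follows from \eqref{Test}, since $|\xi(x',x)|\le8|x-x'|$ on $I_{1/2}\times I_{1/2}$.

We prove (iii), starting with the lower bound in \eqref{Kdef}. It is clear if $[x',x]\subset O$. Otherwise, let $x_1\le x_2$ be the first and last points of $[x',x]\setminus O$. Then
\[
p(x)-p(x')\ge-K(x-x_2)+q(x_2)-q(x_1)-K(x_1-x')\ge-A\omega(x-x')-K(x-x').
\]

Suppose that the upper bound fails. Then $G(x',x)=p(x)-p(x')-M\Phi(\xi(x',x))$ has a positive supremum over $-1<x'<x<1$. Where $G$ is at least half of this supremum, $x-x'$ is bounded below by the uniform continuity of $p$, and $\xi<1$ by \eqref{dom}. Hence $1-x$ and $1+x'$ are bounded below there too. The supremum is thus attained at a pair $-1<x'<x<1$ with $0<\xi(x',x)<1$.

Since $q\in\mathcal K$, at least one of these two points lies in $O$. The hypotheses and \eqref{Kdef} are invariant under $p\mapsto-p(-\,\cdot)$, $q\mapsto-q(-\,\cdot)$, so we may assume that $x\in O$. We claim that $G(x',y)\le G(x',x)$ for every $y\in\R\setminus\{1\}$. For $x'<y<1$, this is the choice of the pair. For $-1<y\le x'$, the lower bound just proved and \eqref{dom} give $G(x',y)\le0$. For the remaining $y$ we have $\xi(x',y)\le-1$, so again $G(x',y)\le0$.

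It follows that $\Lambda G(x',\cdot)\ge0$ at $x$. By \eqref{mob}, \eqref{Phi} and the inequality $\partial_x\xi(x',x)\ge1/2$,
\[
\Lambda p(x)\ge M\,\frac{\partial_x\xi(x',x)}{(1+\xi(x',x))^2}\ge\frac M8>K .
\]
This contradicts the hypothesis on $p$.
\end{proof}

The last lemma reduces the equilibrium equation to an equation on the line. For $V\in H$, put $|V|_*=\|V\|+\|\dive S(V)\|_{H^2(\Omega)}$.

\begin{lemma}\label{red}
Assume $(\mathcal A_1)$ and let $x_*\in\Gamma_3$. There are a smooth parametrization $\gamma:I_{12}\to\Gamma_3$ of an arc with $\gamma(0)=x_*$, a smooth function $\varrho>0$ on $I_{12}$, and $b\in C_c^\infty(\R)$ with the following property. For $V\in H$ with $|V|_*<\infty$, define
\begin{equation}\label{vsF}
v=\zeta_{10}\,\varrho\;V_\tau\circ\gamma,\qquad\sigma=-(S_\tau(V)/g)\circ\gamma,\qquad F=\sigma+\Lambda v+bv .
\end{equation}
Then $\|v\|_{L^2(\R)}+\|F\|_{H^1(I_9)}\le C|V|_*$. If moreover $|S_\tau(V)|\le g$ on $\Gamma_3$, then
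\[
\|v\|_{H^1(\R)}+\|F\|_{H^2(I_9)}\le C(1+|V|_*).
\]
\end{lemma}
\begin{proof}
Choose a smooth domain $\Omega'\subset\Omega$ that coincides with $\Omega$ near an open arc $\Sigma\Subset\Gamma_3$ containing $x_*$. We use the classical fact that the Dirichlet-to-Neumann map $\mathcal D$ of a smooth strongly elliptic system, with uniquely solvable Dirichlet problem in a smooth domain, is a classical pseudodifferential operator of order one \cite[Chapter 11]{Gr}. We apply it to $\dive S$ in $\Omega'$. Put $\mathcal N=\mathcal D$ in antiplane shear, and $\mathcal N\phi=\tau\cdot\mathcal D(\phi\tau)$ in plane strain.

The scalar operator $\mathcal N$ is real and symmetric, so its principal symbol is real and even. By the Korn and trace inequalities, it satisfies a G\aa rding inequality in $H^{1/2}(\partial\Omega')$. Its principal symbol in arc length is therefore $\mathfrak a|\xi|$, with $\mathfrak a$ smooth and positive. On $\Sigma$ we have
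\begin{equation}\label{dtn}
S_\tau(V)=\mathcal NV_\tau+r,
\end{equation}
where $r$ is bounded in $H^2_{\rm loc}(\Sigma)$ by $C|V|_*$. Indeed, $r$ has two parts. One is the traction of the $H^4(\Omega')$ solution with right-hand side $\dive S(V)$ and zero boundary values. The other, in plane strain, comes from $V\cdot\nu$ on $\partial\Omega'$. It is smooth on $\Sigma$ because $V\cdot\nu$ vanishes there.

Choose $\gamma$ so that $g|\gamma'|=\delta\sqrt{\mathfrak a}$, with $\delta>0$ small enough that $\gamma(I_{12})\Subset\Sigma$. Let $\varrho=\sqrt{\mathfrak a}/\delta$. In the coordinate $x$, the operator $|\gamma'|\mathcal N$ is symmetric for $dx$ and has principal symbol $\mathfrak a|\xi|$. Hence
\[
\mathcal M=g^{-1}\mathcal N\varrho^{-1}=\mathfrak a^{-1/2}\big(|\gamma'|\mathcal N\big)\mathfrak a^{-1/2}
\]
is real and symmetric on $C_c^\infty(I_{12})$, with principal symbol $|\xi|$. The difference $\mathcal M-\Lambda$ is a real symmetric classical operator of order zero. Its principal symbol is real, even and homogeneous of degree zero in $\xi\in\R$, so it is a function $b(x)$. Thus $\mathcal M=\Lambda+b+\mathcal R$, with $\mathcal R$ of order $-1$. We cut off $b$ outside $I_{11}$.

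By \eqref{dtn} and pseudolocality, $\|F+\mathcal Rv\|_{H^2(I_9)}\le C|V|_*$. This gives the first estimate. If $|S_\tau(V)|\le g$, then \eqref{dtn} and the ellipticity of $\mathcal N$ bound $V_\tau$ in $H^1_{\rm loc}(\Sigma)$, and the second estimate follows.
\end{proof}

\section{Main result}

Problem \eqref{SP} has a unique solution, by \cite{M} for $\eta=0$ and by \cite[Theorem 3.1]{AH} for $\eta>0$. In both cases $U(t)={\rm P}_{C(t)}u(t)$, so $U\in C([0,T];H)$. Once $\sigma$ is known to be continuous, we define the \emph{number of reversals} $m(t,x)$ at $x\in\Gamma_3$. It is the largest integer $m\geq0$ for which there are times $0\le s_0<\dots<s_m\le t$ with
\[
\sigma(s_{i-1},x)\,\sigma(s_i,x)=-1\qquad(1\le i\le m).
\]
This number is finite by uniform continuity. The point $x$ itself need not slip at these times.

\begin{theorem}\label{main}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, let $\eta\ge0$, and let $u$ solve \eqref{SP}. Let
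\[
R_0\ge\|u_0\|_{H^4(\Omega)}+\int_0^T\big(\|\dot f_0\|_{H^2(\Omega)}+\|\dot f_2\|_{L^2(\Gamma_2)}\big)\,dt .
\]
\begin{enumerate}
\item[\rm(i)] For every compact set $Q\subset\Omega\cup\Gamma_3$, there are an integer $N$ and a constant $C$ such that
\[
\|\nabla U(t)\|_{C^{\omega_N}(Q)}+\|\nabla u(t)\|_{C^{\omega_N}(Q)}\le C\qquad(0\le t\le T).
\]
They depend only on $Q$, $R_0$, the geometry and the coefficients in $(\mathcal A_1)$, and not on $\eta$ or $T$. The traction $\sigma$ is continuous on $[0,T]\times\Gamma_3$.
\item[\rm(ii)] Let $x_*\in\Gamma_3$, $t\in[0,T]$ and $m=m(t,x_*)$. There is a neighbourhood $Q$ of $x_*$ in $\overline\Omega$ such that
\[
\sup_{0\le s\le t}\big(\|\nabla U(s)\|_{C^{\omega_m}(Q)}+\|\nabla u(s)\|_{C^{\omega_m}(Q)}\big)<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We establish the estimates for a time discretization and then pass to the limit. There are six steps. No constant depends on the number of time steps.

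\medskip\noindent\textbf{Step 1.} The catching-up algorithm.
Let $\mu=T/n$, $t_k=k\mu$ and $\lambda=\mu/(\mu+\eta)\in(0,1]$. Starting from $U_0=u_0$ and $W_0=0$, define
\begin{equation}\label{algo}
U_k={\rm P}_{C(t_k)}u_{k-1},\qquad W_k=U_k-u_{k-1},\qquad u_k=u_{k-1}+\lambda W_k .
\end{equation}
Thus $u_k=\bar U_k$. Since $-W_k\in{\rm N}_{C(t_k)}(U_k)$, we have $f(t_k)-U_k\in\partial J(W_k)$. Hence, for $0\le k\le n$,
\begin{equation}\label{lawk}
-\dive S(U_k)=f_0(t_k)\ \text{ in }\Omega,\qquad-S_\tau(U_k)/g\in\Sign((W_k)_\tau)\ \text{ a.e. on }\Gamma_3 .
\end{equation}
The sets $C(t)$ are translates of one another, and $U_{k-1}-u_{k-1}=(1-\lambda)W_{k-1}$. With $u_{-1}=u_0$, this gives
\begin{equation}\label{Wk}
\begin{aligned}
\|W_k\|&\le(1-\lambda)\|W_{k-1}\|+\|f(t_k)-f(t_{k-1})\|,\\
\|U_k-U_{k-1}\|&\le\|u_{k-1}-u_{k-2}\|+2\|f(t_k)-f(t_{k-1})\| .
\end{aligned}
\end{equation}
The first inequality yields $\sum_k\|u_k-u_{k-1}\|\le\int_0^T\|\dot f\|$. Together with the second one and \eqref{lawk}, it gives
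\begin{equation}\label{var}
|U_0|_*+\sum_k|U_k-U_{k-1}|_*\le CR_0 .
\end{equation}
For $\eta=0$, \eqref{algo} is Moreau's algorithm, which converges uniformly \cite{M}. For $\eta>0$, problem \eqref{SP} is the differential equation $\eta\dot u={\rm P}_{C(t)}u-u$; compare \cite{JV}. Its right side is continuous in $t$ and Lipschitz in $u$, and \eqref{algo} is a consistent Euler scheme for it. In both cases,
\begin{equation}\label{conv}
\max_k\|U_k-U(t_k)\|\to0\qquad(n\to\infty).
\end{equation}

\medskip\noindent\textbf{Step 2.} Equicontinuity of the tractions.
Fix $x_*\in\Gamma_3$, and let $v_k,\sigma_k,F_k$ be associated with $U_k$ by \eqref{vsF}. For $k\geq1$, put $w_k=v_k-\bar v_{k-1}$. Then
\begin{equation}\label{model}
\sigma_k+\Lambda v_k+bv_k=F_k,\qquad\sigma_k\in\Sign(w_k)\qquad\text{a.e. on }I_9 ,
\end{equation}
where $w_0=0$. Lemma \ref{red}, \eqref{var} and the regularity of $u_0$ give
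\begin{equation}\label{bounds}
\begin{gathered}
\|v_0\|_{H^3(\R)}+\max_k\big(\|v_k\|_{H^1(\R)}+\|F_k\|_{H^2(I_9)}\big)\le C,\\
\sum_k\big(\|v_k-v_{k-1}\|_{L^2(\R)}+\|F_k-F_{k-1}\|_{H^1(I_9)}\big)\le C .
\end{gathered}
\end{equation}
Let $e_k=F_k-\bar F_{k-1}$ and $a_k=\|w_k\|_{L^2(\R)}+\|e_k\|_{H^1(I_9)}$. By Lemma \ref{aver}(i), $\max a_k+\lambda\sum a_k\le C$. Subtracting the averaged equation from \eqref{model}, we find
\begin{equation}\label{step}
\sigma_k+\Lambda w_k+bw_k=\bar\sigma_{k-1}+e_k\quad\text{on }I_9 .
\end{equation}

Let $0<h<1$. Since $\Sign$ is monotone, $D_h\sigma_k\,D_hw_k\ge0$ a.e. on $I_8$. We can thus choose $s:I_8\to\{-1,1\}$ with $sD_h\sigma_k=|D_h\sigma_k|$ and $sD_hw_k=|D_hw_k|$. Take $\chi$ from Lemma \ref{kato} with $B=\sup|b|$. Apply $D_h$ to \eqref{step}, multiply by $\chi s$, and integrate. We have $D_h(bw_k)=b(\cdot+h)D_hw_k+w_kD_hb$, and the first of these two terms is absorbed by \eqref{katoineq}. Since $\|\chi\|_{L^2}\le C$ and $w_k$ is supported in $I_{11}$, the result is
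\[
\int\chi|D_h\sigma_k|\le\int\chi|D_h\bar\sigma_{k-1}|+Ca_k .
\]
Now $\sigma_0$ is bounded in $H^1(I_9)$, so Lemma \ref{aver}(ii) gives $\int\chi|D_h\sigma_k|\le C$ for all $k$. Let $h\to0$ and then $\epsilon\to0$. We find that $\sigma_k'$ is a measure on $I_5$, and that
\begin{equation}\label{log}
\int_{I_5}\big(1+L_0(x-x_0)\big)\,d|\sigma_k'|(x)\le C\qquad(x_0\in I_4,\ 0\le k\le n).
\end{equation}
Note that $L_0(x)\ge\log(1/|x|)$. Hence $\sigma_k$ is continuous on $I_4$, and
\begin{equation}\label{equi}
|\sigma_k(x)-\sigma_k(x')|\le\frac C{\log(1/|x-x'|)}\qquad(x,x'\in I_4,\ 0<|x-x'|<1).
\end{equation}

\medskip\noindent\textbf{Step 3.} The tangential derivative.
The function $\Theta_k=\zeta_4\sigma_k+\Lambda v_k+bv_k$ is bounded in $L^2(\R)$ and equals $F_k$ on $I_4$. Applying $\Hi$ gives
\begin{equation}\label{vprime}
v_k'=\Hi(\zeta_4\sigma_k)+\Hi(bv_k)-\Hi\Theta_k .
\end{equation}
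The first term is $\frac1\pi\log|\cdot|*(\zeta_4\sigma_k)'$, which is bounded on $I_4$ by \eqref{log}. The second is bounded in $H^1(\R)$, and the third in $H^2(I_3)$. Therefore $|v_k'|\le C$ a.e. on $I_3$.

Consider the open sets $O_k^\pm=\{x\in I_3:\pm w_k(x)>0\}$. On $O_k^\pm$ we have $\Lambda v_k=F_k-bv_k\mp1$. Applying local regularity twice, we get $v_k\in H^3_{\rm loc}(O_k^\pm)$, and so $v_k'\in C^{1,1/2}_{\rm loc}(O_k^\pm)$. Moreover,
\begin{equation}\label{slip}
|\Lambda v_k'|\le C\quad\text{and}\quad\pm v_k''\ge-C\qquad\text{in }O_k^\pm .
\end{equation}
The first inequality follows from $\Lambda v_k'=(F_k-bv_k)'$. For the second, differentiate \eqref{vprime}:
\[
v_k''=\Lambda(\zeta_4\sigma_k)+b\Lambda v_k+[\Lambda,b]v_k-\Lambda\Theta_k .
\]
The last three terms are bounded on $I_3$, by \eqref{model} and \eqref{bounds}. On $O_k^\pm$, the function $\pm\zeta_4\sigma_k$ takes its maximal value $1$, so $\pm\Lambda(\zeta_4\sigma_k)\ge0$ there.

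We next prove by induction on $k$ that
\begin{equation}\label{C1}
v_k\in C^1(I_3),\qquad w_k'=0\ \text{ on }\{w_k=0\}\cap I_3 .
\end{equation}
The case $k=0$ is clear. Suppose that $q=\bar v_{k-1}'$ is continuous on $I_3$. The Lipschitz function $w=w_k$ is $C^1$ away from its zeros, and $w'=0$ a.e. on its zero set. We choose the representative of $w'$ that vanishes on this set. Let $x_0\in I_3$ be a zero of $w$. Since $\sigma_k$ is continuous, $w$ keeps one sign near $x_0$, say $w\ge0$. By \eqref{slip}, the bounded function $w'+q+Cx$ is nondecreasing on each component of $O_k^+$.

If $x_0$ is the left end of a component, the limit $w'(x_0+)$ therefore exists. If it is not, the zeros of $w$ accumulate at $x_0$ from the right. On a component $(x_1,x_2)$ between two zeros, we have $w'(x_1+)\ge0\ge w'(x_2-)$. Monotonicity then gives
\[
|w'|\le\osc_{[x_1,x_2]}q+C(x_2-x_1)\quad\text{on }(x_1,x_2).
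\]
Hence $w'(x_0+)=0$ in this case. The limit $w'(x_0-)$ exists for the same reasons.

If the two limits were different, $v_k'$ would have a jump at $x_0$. Its conjugate Poisson integral
\[
\frac1\pi\int\frac{x_0-x}{(x_0-x)^2+y^2}\,v_k'(x)\,dx
\]
would then be unbounded as $y\to0$. But this is the Poisson integral of $\Lambda v_k\in L^2(\R)$, which is bounded near $x_0$ by \eqref{model}. Thus $w'$ has a limit at every point of $I_3$, and $w\in C^1(I_3)$. Each zero of $w$ is a local extremum, so \eqref{C1} follows.

Put $p_k=\zeta_2v_k'$. Since $\Lambda((1-\zeta_2)v_k')$ is bounded on $I_1$, we have proved that, for some constant $K$,
\begin{equation}\label{pk}
\begin{gathered}
p_k\in C(\R),\qquad|p_k|\le K,\qquad p_k=\bar p_{k-1}\ \text{ on }\{w_k=0\}\cap I_1,\\
p_k\in C^{1,1/2}_{\rm loc},\qquad\pm p_k'\ge-K,\qquad|\Lambda p_k|\le K\qquad\text{in }O_k^\pm\cap I_1 .
\end{gathered}
\end{equation}

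\medskip\noindent\textbf{Step 4.} One logarithm for each change of direction.
Let $0<\rho\le1$. Call a set of consecutive indices a \emph{$\rho$-block} if $w_k\ge0$ on $I_\rho$ for all $k$ in the set, or $w_k\le0$ on $I_\rho$ for all $k$ in the set. We claim that if $\{1,\dots,n\}$ is divided into at most $m+1$ such blocks, then
\begin{equation}\label{blocks}
\max_k\|v_k'\|_{C^{\omega_m}(I_{\rho'})}\le C(\rho,m),\qquad\rho'=2^{-m-1}\rho .
\end{equation}

Consider a block $l<k\le l'$, and suppose that $\bar p_l$ has the modulus $A\omega_j$ on $I_r$, with $r\le\rho$. Changing all signs if necessary, we may assume that $w_k\ge0$ in the block. Dilate $I_r$ onto $I_1$. This preserves \eqref{pk} and the bound on the modulus. By Lemma \ref{inv}(i), $\bar p_l\in\mathcal K$. If $\bar p_{k-1}\in\mathcal K$, then $p_k\in\mathcal K$ by Lemma \ref{inv}(iii), and $\bar p_k\in\mathcal K$ by convexity. By Lemma \ref{inv}(ii), all the $p_k$ and $\bar p_k$ of the block have the modulus $A'\omega_{j+1}$ on $I_{r/2}$, where $A'=C_j(A+K)/r$. The length of the block plays no role. Since $p_0$ is Lipschitz, we can start with $j=-1$ and $r=\rho$. After at most $m+1$ blocks we reach \eqref{blocks}.

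\medskip\noindent\textbf{Step 5.} Proof of (i).
By \eqref{equi}, we can fix $\rho$ so that $\osc_{I_\rho}\sigma_k\le1/2$ for all $k$. Choose $\varphi\in C_c^\infty(I_\rho)$ with $\varphi\ge0$ and $\int\varphi=1$, and let
\[
c_k=\int\sigma_k\varphi=\int F_k\varphi-\int v_k(\Lambda\varphi+b\varphi).
\]
By \eqref{bounds}, $\sum_k|c_k-c_{k-1}|\le N$ for an integer $N$ with the dependence stated in the theorem. If $w_k>0$ somewhere in $I_\rho$, then $c_k\ge1/2$. If $w_k<0$ somewhere in $I_\rho$, then $c_k\le-1/2$. So each $w_k$ keeps one sign on $I_\rho$, and this sign changes at most $N$ times as $k$ increases. Thus \eqref{blocks} holds with $m=N$.

We now carry any bound of the form \eqref{blocks} from the boundary into the body. Let $\Omega'$ be as in Lemma \ref{red}. Let $\psi$ be the trace of $U_k$ on $\partial\Omega'$, multiplied by a cutoff that is supported in $\gamma(I_{\rho'})$ and equals $1$ near $x_*$. The derivative of $\psi$ is bounded in $C^{\omega_m}$. In $\Omega'$, write $U_k=\mathcal E\psi+Z$, where $\mathcal E\psi$ solves $\dive S(\mathcal E\psi)=0$ with boundary values $\psi$. The trace of $Z$ vanishes near $x_*$. By \eqref{lawk} and \eqref{var}, $Z$ is bounded near $x_*$ in $H^4$, and hence in $C^2$.

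By the Schauder estimates \cite[Chapter 6]{Mo}, $\mathcal E$ is bounded from $C^{1,\alpha}(\partial\Omega')$ to $C^{1,\alpha}(\overline{\Omega'})$ for $0<\alpha<1$. If $\psi_r$ is a mollification of $\psi$ at a small scale $r$, then
\[
\|\psi-\psi_r\|_{C^{1,1/4}}\le Cr^{-1/4}\omega_m(r),\qquad\|\psi_r\|_{C^{1,3/4}}\le Cr^{-3/4}\omega_m(r).
\]
Apply $\mathcal E$ to both pieces and compare two points at distance $r$. This shows that $\nabla\mathcal E\psi$, and hence $\nabla U_k$, is bounded in $C^{\omega_m}$ on a fixed neighbourhood of $x_*$ in $\overline\Omega$.

Interior regularity and a finite covering now give, with a possibly larger $N$,
\begin{equation}\label{disc}
\max_k\|\nabla U_k\|_{C^{\omega_N}(Q)}\le C .
\end{equation}
By \eqref{conv}, the same bound holds for $\nabla U(t)$. It holds for $\nabla u(t)$ as well, because for $\eta>0$
\begin{equation}\label{mean}
u(t)=e^{-t/\eta}u_0+\frac1\eta\int_0^te^{-(t-s)/\eta}U(s)\,ds .
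\end{equation}
These bounds hold for every compact $Q\subset\Omega\cup\Gamma_3$. By the Arzel\`a--Ascoli theorem, the continuity of $U$ in $H$ implies that $\nabla U$, and hence $\sigma$, is jointly continuous. In the same way, \eqref{conv} improves to
\begin{equation}\label{unif}
\max_k\sup_Q|\nabla U_k-\nabla U(t_k)|\to0\qquad(n\to\infty).
\end{equation}

\medskip\noindent\textbf{Step 6.} Proof of (ii).
We may assume that $t=T>0$. The sets of times at which $\sigma(\cdot,x_*)$ equals $1$ and $-1$ are compact and disjoint. By the definition of $m$, the interval $[0,T]$ is the union of $m+1$ consecutive closed intervals, each of which misses one of these two sets. By continuity, there is $\rho>0$ such that, on each of these intervals, either $\sigma>-1$ throughout $\gamma(\overline{I_\rho})$ or $\sigma<1$ throughout $\gamma(\overline{I_\rho})$.

By \eqref{unif}, the same strict inequalities hold for the corresponding $\sigma_k$ when $n$ is large. By \eqref{model}, $\sigma_k>-1$ forces $w_k\ge0$, and $\sigma_k<1$ forces $w_k\le0$. The indices are thus divided into $m+1$ $\rho$-blocks, and \eqref{blocks} holds with this $m$. We carry the bound into the body as in Step 5, let $n\to\infty$, and use \eqref{mean}.
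\end{proof}

Since the estimates are uniform, the two usual approximations of the sweeping process converge in the sense of continuous stresses.

\begin{corollary}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Let $Q\subset\Omega\cup\Gamma_3$ be compact, let $0<\alpha<1/2$, and denote the solution of \eqref{SP} by $u^\eta$.
\begin{enumerate}
\item[\rm(i)] For each $\eta\ge0$, the algorithm \eqref{algo} satisfies $\max_k\|\nabla U_k-\nabla U^\eta(t_k)\|_{C^{0,\alpha}(Q)}\to0$.
\item[\rm(ii)] As $\eta\to0$, $\nabla U^\eta\to\nabla u^0$ in $C([0,T];C^{0,\alpha}(Q))$.
\item[\rm(iii)] In $Q\cap\Gamma_3$, the distance between the sets $\{\sigma(t)=1\}$ and $\{\sigma(t)=-1\}$ is bounded below, uniformly in $t$ and $\eta$. In particular, zones of opposite slip never meet.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{disc} and \eqref{unif} by interpolation, and part (iii) from Theorem \ref{main}(i). For (ii), it is likewise enough to recall why $U^\eta\to u^0$ in $C([0,T];H)$. Passing to the limit in \eqref{Wk} gives
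\[
\|U^\eta(t)-u^\eta(t)\|\le\int_0^te^{-(t-s)/\eta}\|\dot f(s)\|\,ds,
\]
which tends to zero uniformly in $t$. The monotonicity of the normal cone gives $\frac12\frac d{dt}\|u^\eta-u^0\|^2\le\|U^\eta-u^\eta\|\,\|\dot u^0\|$, and the claim follows.
\end{proof}

\section{Application to antiplane shear: the bounds are attained}

In this section we consider antiplane shear with
\[
\Omega=(-2,2)\times(0,2),\qquad\Gamma_3=(-2,2)\times\{0\},\qquad\Gamma_2=\emptyset,\qquad\kappa=g=1 .
\]
We write $z=x+iy$. The traction is then $\sigma=\partial_yU$ on $\Gamma_3$.

Let $D$ be the open upper half of the unit disc. A \emph{profile} is a function $V\in C^1(\overline D)\cap C^\infty(\overline D\setminus\{0\})$ that is harmonic in $D$ and satisfies $V(0)=0$ and $\nabla V(0)=0$. Fix a smooth radial cutoff $\zeta$, with $0\le\zeta\le1$, with compact support in $|z|<1$, and equal to $1$ for $|z|\le1/2$. If $V$ is a profile, then $\Delta(\zeta V)\in C^\infty(\overline\Omega)$, and $\partial_y(\zeta V)=\zeta\partial_yV$ on $\Gamma_3$. We put
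\[
[V]=\sup_D|\nabla V|+\sup_\Omega|\Delta(\zeta V)|,\qquad Y(z)=y\,\zeta(z/2).
\]
The function $Y$ vanishes on $\partial\Omega$. On $\Gamma_3$ it satisfies $0\le\partial_yY\le1$, with $\partial_yY=1$ for $|x|\le1$. The following proposition joins two profiles by a smooth loading.

\begin{proposition}\label{path}
Let $V,V^*$ be profiles and let $\epsilon=\pm1$. Suppose that, on $(-1,1)\times\{0\}$,
\begin{equation}\label{compl}
\epsilon(V^*-V)\ge0,\qquad\epsilon\,\partial_yV^*\le0,\qquad(V^*-V)\,\partial_yV^*=0 .
\end{equation}
Let $\delta>0$ satisfy $\delta([V]+[V^*])\le1/2$. Let $E=\delta\zeta V+\beta Y$, where $\beta\in\R$ is such that $|\partial_yE|\le1$ on $\Gamma_3$, and let $E^*=\delta\zeta V^*+\epsilon Y$. There is a Lipschitz path $U:[0,1]\to H$ from $E$ to $E^*$ with the following properties.
\begin{enumerate}
\item[\rm(i)] The load $f_0=-\Delta U$ belongs to $C^\infty([0,1]\times\overline\Omega)$ and is constant in time near $t=0$ and $t=1$. It stays in the convex hull of $-\Delta E$, $-\Delta(\delta\zeta V^*)$ and $-\Delta E^*$.
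\item[\rm(ii)] For every $\eta\ge0$, the function $u$ defined by $\eta\dot u+u=U$ and $u(0)=E$ solves \eqref{SP} with this load.
\item[\rm(iii)] Suppose that every $U(t)$ is $C^1$ near the origin. Then $\epsilon\sigma(t,0)$ first moves monotonically to a value in $[-1/2,1/2]$, afterwards stays at least $-1/2$, and ends at $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
By symmetry, we may take $\epsilon=1$. Let $G\in H_0^1(\Omega)$ solve $\Delta G=\Delta(\zeta V^*-\zeta V)$. The barrier $y(2-y)/2$ gives $|\partial_yG|\le\sup|\Delta G|$ on $\Gamma_3$. Hence $E'=\delta(\zeta V+G)$ has the same trace as $E$, and $|\partial_yE'|\le1/2$ on $\Gamma_3$. The first part of the path is the segment from $E$ to $E'$. Along it, the trace is constant and $|\sigma|\le1$.

The second part is $E'+\theta Y+Z_\theta$ for $0\le\theta\le1$, where $Z_\theta$ minimizes
\[
\frac12\|Z\|^2+\int_{\Gamma_3}\big(|Z|-Z\,\partial_y(E'+\theta Y)\big)
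\]
over $H$. This minimizer is characterized by being harmonic and satisfying
\[
\partial_y(E'+\theta Y+Z_\theta)\in\Sign(Z_\theta)\quad\text{on }\Gamma_3 .
\]
It follows that $Z_0=0$ and, by \eqref{compl}, that $Z_1=E^*-E'-Y$. The map $\theta\mapsto Z_\theta$ is Lipschitz into $H$. It is also nondecreasing: since $\partial_yY\ge0$, this follows by comparing two minimizers with their minimum and maximum.

Run through the two parts with smooth nondecreasing parametrizations that are constant near their ends. This gives (i). On $\Gamma_3$, the function $U$ is nondecreasing in time and $\sigma\in\Sign(U-E)$. If $\eta=0$ and $s<t$, then $0\le U(t)-U(s)\le U(t)-E$ on $\Gamma_3$. So $\sigma(t)\in\Sign(U(t)-U(s))$, and letting $s\to t$ gives $\sigma\in\Sign(\dot U)$ for a.e. $t$. If $\eta>0$, then $E\le u\le U$ on $\Gamma_3$ by \eqref{mean}. So $0\le\eta\dot u\le U-E$, and again $\sigma\in\Sign(\dot u)$. This proves (ii).

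Finally, $0\le Z_\theta\le Z_1$ in $\Omega$ and $Z_1(0)=0$. Thus $\partial_yZ_\theta(0)\ge0$, which gives (iii).
\end{proof}

\begin{theorem}\label{sharp}
In the geometry of this section, the following statements hold.
\begin{enumerate}
\item[\rm(i)] Let $\eta=0$. For every integer $m\ge0$, there are data $u_0\in C^\infty(\overline\Omega)$ and $f_0\in C^\infty([0,T]\times\overline\Omega)$, satisfying $(\mathcal A_2)$, such that $m(T,0)=m$ and, for some $c>0$,
\[
|\partial_xU(T,x)-\partial_xU(T,0)|\ge c\,\omega_m(|x|)\qquad\text{for }0<(-1)^mx<1/2 .
\]
\item[\rm(ii)] The data in {\rm(i)} can be chosen so that, for every $l$, the norms $\|u_0\|_{C^l}$ and $\sup_t\|f_0(t)\|_{C^l}$ are bounded independently of $m$, while the final stresses are not equicontinuous at the origin.
\item[\rm(iii)] For every $\eta>0$, statement {\rm(i)} holds with $m=1$.
\end{enumerate}
In particular, for every $\eta\ge0$ there are $C^\infty$ data whose stress is not of class $C^{0,1/2}$.
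\end{theorem}

\begin{proof}
\textbf{Step 1.} Construction of the profiles.
Let $\phi_{-2}(r)=\phi_{-1}(r)=\log(1+r^2)$, and let $\phi_j=\T\phi_{j-1}$ for $j\ge0$. In the variable $s=\log r$, the operator $\T$ is convolution with an even probability density. Hence $s\mapsto\phi_j(e^s)$ is convex, with slope in $[0,2]$. Its derivatives of each positive order are bounded uniformly in $j$. By \eqref{Test} and induction,
\begin{equation}\label{phij}
c_j\,\omega_j\le\phi_j\le C_j\,\omega_j\quad\text{on }[0,1]\qquad(j\ge0).
\end{equation}
Convexity gives $r\phi_j'(r)\le\phi_j(er)$, so $\phi_j$ is locally $C^{0,1/4}$ on $[0,\infty)$.

For $j\geq0$, let $P_j$ be the Poisson integral of $\phi_{j-1}(|x|)$ in $\mathbb C\setminus(-\infty,0]$. In the variable $\log z$, this domain is a strip, whose Poisson kernel is even in the longitudinal variable. Jensen's inequality therefore gives
\[
P_j(z)\ge\phi_{j-1}(|z|).
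\]
On the positive axis, this says that $\phi_j\ge\phi_{j-1}$. There we also have $\partial_yP_j=0$, by symmetry. On the negative axis there is equality, so $\partial_yP_j(x,0+)\ge0$.

In the upper half-plane, write $P_j={\rm Re}\,\Psi_j$ with $\Psi_j$ holomorphic. The boundary values of $P_j$ are locally H\"older continuous, and smooth away from $0$. The same is then true of $\Psi_j$ in the closed half-plane, and we normalize $\Psi_j(0)=0$. Put $\widetilde V_j={\rm Re}\int_0^z\Psi_j$. This is a profile with $\partial_x\widetilde V_j=P_j$. Integrating $\partial_x\partial_y\widetilde V_j=\partial_yP_j$ from the origin, we get
\[
\partial_y\widetilde V_j(x,0)=0\quad(x\ge0),\qquad\partial_y\widetilde V_j(x,0)\le0\quad(x\le0).
\]
Let $V_j=\widetilde V_j$ for even $j$, and $V_j(x,y)=-\widetilde V_j(-x,y)$ for odd $j$. Let $V_{-1}$ be the smooth profile with $\partial_xV_{-1}=2\log|z+i|$. For all $j\ge-1$,
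\[
\partial_xV_j(x,0)=\begin{cases}\phi_j(|x|)&\text{if }(-1)^jx\ge0,\\ \phi_{j-1}(|x|)&\text{if }(-1)^jx\le0.\end{cases}
\]
Since $\phi_j\ge\phi_{j-2}$, the pair $(V_{j-1},V_j)$ satisfies \eqref{compl} with $\epsilon=(-1)^j$, for every $j\ge0$.

\medskip\noindent\textbf{Step 2.} Proof of (i).
Choose $\delta>0$ with $\delta[V_j]\le1/4$ for $-1\le j\le m$. Put $u_0=E_{-1}=\delta\zeta V_{-1}$, and $E_j=\delta\zeta V_j+(-1)^jY$ for $0\le j\le m$. Join these states successively by Proposition \ref{path}. We obtain a solution with smooth data on $[0,T]$, where $T=m+1$. By Theorem \ref{main}(i), each $U(t)$ is $C^1$ near the origin. By Proposition \ref{path}(iii), $m(T,0)=m$. Finally,
\begin{equation}\label{final}
\partial_xU(T,x)=\delta\phi_m(|x|)\qquad\text{for }0\le(-1)^mx<1/2,
\end{equation}
and \eqref{phij} gives (i).

\medskip\noindent\textbf{Step 3.} Proof of (ii).
Let $X_j$ be a sum of $j+1$ independent random variables with density $1/(2\pi\cosh(s/2))$. This density has mean zero and finite variance. By \eqref{Tdef}, $\phi_j(r)$ is the expectation of $\phi_{-1}(re^{X_j})$. Now $2s_+\le\phi_{-1}(e^s)\le2s_++\log2$. The variance bound and the central limit theorem therefore give
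\begin{equation}\label{clt}
\phi_j(2)\le C\sqrt{j+1},\qquad\phi_j\big(e^{-\sqrt{j+1}}\big)\ge c\sqrt{j+1}\qquad(j\geq0),
\end{equation}
with absolute constants.

The boundary data of $P_j$ are $2$-Lipschitz in $\log r$. The Poisson formula in the strip thus gives $0\le P_j(z)\le\phi_{j-1}(|z|)+C$ and $|r\partial_rP_j|\le2$. Since ${\rm Im}\,\Psi_j$ vanishes on the positive axis, the Cauchy--Riemann equations give $|{\rm Im}\,\Psi_j|\le2\pi$. Hence $|\nabla V_j|\le C\sqrt{j+1}$ on $2D$. Away from the origin, the derivatives of the boundary values of $P_j$ are bounded uniformly in $j$. Boundary regularity for harmonic functions then gives
\[
[V_j]+\|\Delta(\zeta V_j)\|_{C^l}\le C_l\sqrt{j+1}\qquad(j\geq0).
\]
We may therefore take $\delta=c_0/\sqrt{m+1}$ in Step 2, with $c_0>0$ independent of $m$. By Proposition \ref{path}(i), the data are bounded in every $C^l$, uniformly in $m$. Let $x_m=(-1)^me^{-\sqrt{m+1}}$. Then $x_m\to0$, whereas \eqref{final} and \eqref{clt} give $\partial_xU(T,x_m)-\partial_xU(T,0)\ge c\,c_0$.

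\medskip\noindent\textbf{Step 4.} Proof of (iii).
Consider the profiles
\[
V={\rm Re}\int_0^z w^{1/2}\,dw,\qquad V^*={\rm Re}\int_0^z w^{1/2}\Big(1+\frac i\pi\log w\Big)\,dw .
\]
On the real axis, their gradients are
\[
\begin{array}{lll}
\nabla V=(\sqrt x,\,0),&\nabla V^*=\big(\sqrt x,\ \tfrac1\pi\sqrt x\,\log\tfrac1x\big)&\quad(0<x<1),\\[1mm]
\nabla V=(0,\,-\sqrt{|x|}),&\nabla V^*=\big(\tfrac1\pi\sqrt{|x|}\,\log\tfrac1{|x|},\ 0\big)&\quad(-1<x<0).
\end{array}
\]
So \eqref{compl} holds with $\epsilon=-1$. Let $\theta:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $t=0$ and to $1$ near $t=1$. On $[0,1]$, set
\[
u=\delta\theta(t)\zeta V+Y,\qquad U=\delta(\theta+\eta\dot\theta)\zeta V+Y,\qquad f_0=-\Delta U .
\]
For small $\delta$ we have $|\sigma|\le1$ on $\Gamma_3$. The trace of $\dot u$ is nonnegative and supported in $[0,1]$, where $\sigma=1$. Thus $u$ solves \eqref{SP} with $u_0=Y$, and $u(1)=U(1)=\delta\zeta V+Y$.

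Continue on $[1,2]$ with the path of Proposition \ref{path}. The load is smooth on $[0,2]\times\overline\Omega$, and $m(2,0)=1$ as in Step 2. At the final time, $\partial_xU(2,0)=0$ and
\[
\partial_xU(2,x)=\frac\delta\pi\sqrt{|x|}\,\log\frac1{|x|}\qquad(-1/2<x<0).\qedhere
\]
\end{proof}

\begin{remark}
In these examples the origin never slips. Zones of opposite slip reach it alternately from the right and from the left, and each one acts on the cusp left by the previous one through the operator $\T$. By Theorem \ref{sharp}(ii), the variation of the loads in Theorem \ref{main}(i) cannot be replaced by their amplitude, in any $C^l$ norm.
\end{remark}

\begin{remark}
For a fixed $\eta>0$, we have exhibited only the first logarithm. Theorem \ref{main} does not cover the endpoints of $\Gamma_3$, or a viscosity tensor that is not proportional to the elasticity tensor. Its proof uses that the contact surface is a curve and that the slip is a scalar, so it does not apply to three-dimensional bodies.
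\end{remark}

\end{document}
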